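\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dv}{div}
\newcommand{\vP}{\val(\mathrm{P})}
\newcommand{\vPh}{\val(\mathrm{P}_h)}

\begin{document}

\title{Discrete potential mean field games with hard constraints:\\ error estimates for the first-order limit on the torus}
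\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the distance between a first-order potential mean field game on the torus and its semi-Lagrangian discretization with time and space step $h$. The agents interact through a local congestion term and through a price attached to their mean velocity. Both interactions may include hard constraints. The running cost is a uniformly convex function of the velocity with bounded Hessian, plus a $C^{1,1}$ function of the position, and the terminal cost is $C^{1,1}$. The congestion potential is independent of time and position, satisfies McCann's condition, and is finite at the initial distribution. No regularity of the solution is assumed. We prove that the optimal values differ by $O(h\log(1/h))$, and by $O(h)$ if the initial distribution has finite Fisher information. Two examples without congestion show that these orders are attained. The price converges in $L^2$ at the rate $(h\log(1/h))^{1/2}$. The same rate holds for the locally averaged pressure in a weak norm and, for a strongly convex congestion potential, for the density in $L^2$.
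\end{abstract}

\section{Introduction}

Mean field games (MFGs) go back to the work of J.-M.~Lasry and P.-L.~Lions \cite{LL} and of M.~Huang, R.~Malham\'e and P.~Caines \cite{HMC}. They describe a continuum of small agents, each solving a control problem whose cost depends on the whole population. In a monotone potential game, the equilibria solve a convex problem and the coupling terms are its multipliers.

J.~F.~Bonnans, P.~Lavigne and L.~Pfeiffer \cite{BLP} developed this point of view in discrete time and on a finite state space. Their model has a congestion term and a price, and each of them may enforce a hard constraint. It is meant as a discrete version of four continuous models: games with monotone congestion \cite{CG}, games with a density constraint \cite{CMS}, Cournot games, and price formation \cite{GS}. They prove that equilibria exist and show how to compute them. They do not address how far the computed equilibrium is from the continuous one. In this work we answer that question for a class of first-order games containing all four kinds of interaction.

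\paragraph{\textbf{Framework.}}
The continuous game is posed on $[0,1]\times\Td$. Formally, it reads
\begin{equation}\label{eq:formal}
\begin{cases}
-\partial_t u+H(t,\nabla u+P)=V+\gamma, & \gamma\in\partial f(m),\\
\partial_t m+\dv(mv)=0,\quad v=-\nabla_pH(t,\nabla u+P),\quad & P\in\partial\phi\big(t,\int mv\big),
\end{cases}
\end{equation}
with an initial distribution $m_0$, a terminal cost $\Psi$, and $H(t,p)=\sup_v\,(-p\cdot v-L(t,v))$. The convex potentials $f$ and $\phi$ may take the value $+\infty$. In the discrete game, an agent chooses a velocity, follows it for a time $h$, and is then moved at random to a vertex of the grid cell it has reached.

Much of the numerical analysis of MFGs relies on diffusion; see \cite{AP} for convergence to weak solutions and \cite{BLiuP,NS} for error estimates. For first-order games with a regularizing coupling, the convergence of discrete games is studied in \cite{CS,HS,CCS}. Error bounds for a particle method are proved in \cite{MO} under displacement monotonicity. A semi-Lagrangian scheme for price formation is analyzed in \cite{AG}, and a Lagrangian method for local congestion is shown to converge in \cite{Sar}. The quantitative result closest to ours concerns dynamic optimal transport, where there is neither congestion nor price. There, S.~Ishida and H.~Lavenant \cite{IL} obtain an error of order $\sqrt h$ on the cost without regularity assumptions. This is also the classical order for monotone schemes for Hamilton--Jacobi equations \cite{CL}. We know of no earlier error estimate for a discretization of \eqref{eq:formal} with a density constraint.

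Two difficulties arise. The solution is not known to be smooth, so it cannot be inserted into the scheme. Moreover, an approximation which violates a hard constraint, however slightly, has infinite cost.

\paragraph{\textbf{Contributions.}}
We work under Assumption \ref{A:data}. Its main requirements are the following. The cost $L$ is uniformly convex in $v$ with bounded Hessian, and $V$ and $\Psi$ are $C^{1,1}$ in space. The potential $f$ depends on the density only, satisfies McCann's condition, and gives $m_0$ a finite energy. The potential $\phi$ depends on time through a Lipschitz supply. We prove three results, in any dimension.
\begin{itemize}
\item The values of the discrete and continuous potential problems differ by at most $Ch\log(1/h)$. The logarithm disappears if $\sqrt{m_0}\in H^1$ (Theorem \ref{thm:value}).
\item The price converges in $L^2$ at the rate $(h\log(1/h))^{1/2}$, even when it is the multiplier of a hard constraint. The gradient of the locally averaged pressure converges at the same rate in a weak norm. So does the density, in $L^2$, when $f$ is strongly convex (Theorems \ref{thm:density} and \ref{thm:mult}).
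\item Both orders for the value are attained by one-dimensional games with $f=0$ (Section \ref{sec:examples}).
\end{itemize}
The estimates are uniform as soft penalties turn into hard constraints, and $m_0$ may saturate the density constraint.

The proof converts competitors of each problem into competitors of the other. Every agent is replaced by a centered cloud of width about $\sqrt{h(t+h)}$, the same for all agents. By convexity, this preserves the constraints exactly. We show that the noise of the scheme can then be created, or removed, by correcting the velocities inside each cloud. At step $k$ the correction has size $k^{-1/2}$, which would suggest a total error $\sqrt h$. But it has zero mean within each cloud, so its cost is quadratic, and the total error is $h\sum_k1/k$.

Several ideas are borrowed. Clouds of time-dependent width are used by A.~Baradat and L.~Monsaingeon \cite{BM} to add Brownian noise to incompressible flows. Here the noise lives on a lattice, depends on the control and may degenerate; Lemma \ref{lem:cloud} deals with this. Lemma \ref{lem:gauss} is a version of the smoothing estimates of \cite{Zhai,CNW}. The interpolation in time relies on displacement convexity \cite{McC,Agueh}. The pressure is tested by deformations of the torus, as in \cite{Bre,CMS}. A logarithmic loss of the same form is known for the vanishing viscosity limit of uniformly convex Hamilton--Jacobi equations \cite{CD,CiG}.

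Translation invariance of $L$ and $f$ is essential to the method. We do not treat walls or position-dependent capacities, which appear in the experiments of \cite{BLP}. We give no estimate for $u$.

\paragraph{\textbf{Organization of the article.}}
Sections \ref{sec:discrete} and \ref{sec:continuous} introduce the two problems. Sections \ref{sec:up} and \ref{sec:down} contain the two constructions. The error estimates are proved in Section \ref{sec:error}, and the examples are given in Section \ref{sec:examples}. The appendix proves the form of displacement convexity that we need.

\section{Discrete mean field games}\label{sec:discrete}

\subsection{Notation}

\paragraph{Sets.}
Let $\Td=\R^d/\Z^d$. Functions on $\Td$ are viewed as periodic functions on $\R^d$. We fix an integer $T\ge3$ and set
\[
h=1/T,\qquad t_k=kh,\qquad S=(h\Z/\Z)^d,\qquad \eps=h\log(1/h)\in[h,1].
\]
The cells are the sets $(t_{k-1},t_k]\times(x+[-h/2,h/2)^d)$, for $1\le k\le T$ and $x\in S$. A function of $(k,x)$ is identified with a function which is constant on each cell. We denote by $\Pi$ the operator of averaging over the cells, and by $\iint$ the integral over $[0,1]\times\Td$. A star denotes the Fenchel conjugate.

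\paragraph{Random variables.}
For a random vector $Y$, we write $\cL(Y)$ for the law of $Y$ modulo $\Z^d$. Absolutely continuous measures are identified with their densities. The letters $U,G,W_1,W_2,\dots$ denote random vectors with independent coordinates. Unless a coupling is specified, they are independent of all other variables. The coordinates of $U$ are uniform on $[-\frac12,\frac12]$, those of $G$ are standard Gaussian, and those of $W_i$ have density $2\cos^2(\pi s)$ on $[-\frac12,\frac12]$.

Let $[y]=\lfloor y+\frac12\rfloor$, coordinate by coordinate. The random rounding of $y\in\R^d$ is
\[
R(y)=h\,[\,y/h+U\,],
\]
with a new $U$ at each use. Its law is given by the weights of multilinear interpolation. In particular $\E R(y)=y$ and $|R(y)-y|_\infty\le h$.

\paragraph{Fisher information.}
For a probability density $g$ we set $I(g)=\int|\nabla g|^2/g$ if $\sqrt g\in H^1$, and $I(g)=+\infty$ otherwise. Convolution with a probability measure does not increase $I$. On $\R$, a sum of $k$ independent variables with density $g$ has Fisher information at most $I(g)/k$ \cite{Stam}. A coordinate of $W_i$ has Fisher information $4\pi^2$.

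\subsection{Coupled system}

\paragraph{Data and assumption.}
We are given a probability measure $m_0$ on $\Td$, costs $L\colon[0,1]\times\R^d\to\R$, $V\colon[0,1]\times\Td\to\R$ and $\Psi\colon\Td\to\R$, and two potentials $\phi$ and $f$. The following assumption holds throughout.

\begin{assumption}\label{A:data}
There is a constant $M\ge1$ with the following properties.
\begin{enumerate}
\item $L(t,\cdot)$ is $C^2$, with $M^{-1}\mathrm{Id}\le\nabla^2_vL\le M\,\mathrm{Id}$ and $|L(t,0)|+|\nabla_vL(t,0)|\le M$. Moreover, $|L(t,v)-L(s,v)|\le M|t-s|(1+|v|^2)$.
\item $V$ and $\Psi$ are bounded by $M$ and $M$-Lipschitz. The maps $\nabla V(t,\cdot)$ and $\nabla\Psi$ are $M$-Lipschitz.
\item $\phi(t,D)=\phi_0(D-Q(t))$, where $Q\colon[0,1]\to\R^d$ is bounded by $M$ and $M$-Lipschitz. The function $\phi_0\colon\R^d\to[0,+\infty]$ is convex and l.s.c., with $\phi_0(0)=0$.
\item $f\colon[0,\infty)\to\R\cup\{+\infty\}$ is convex, l.s.c., finite near $1$, and $f(0)=f(1)=0$. The map $r\mapsto r^df(r^{-d})$ is convex (McCann's condition). Either $f=0$ or $f$ is superlinear.
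\item $F(m_0)\le M$. Here $F=0$ if $f=0$. Otherwise $F(\mu)=\int_{\Td}f(\mu)$ if $\mu$ has a density, and $F(\mu)=+\infty$ if not.
\end{enumerate}
\end{assumption}

We extend $f$ by $+\infty$ to negative numbers. The letter $C$ denotes constants which depend only on $d$ and $M$. On probability measures, $F$ is convex, invariant under translations, and nonnegative by Jensen's inequality. We also have
\begin{equation}\label{eq:growth}
C^{-1}|v|^2-C\le L(t,v)\le C(1+|v|^2),\qquad M|v|\le L(t,v)+C.
\end{equation}
Finally, let $\chi$ be one of $L(t,\cdot)$, $V(t,\cdot)$, $\Psi$. For square integrable random vectors, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E(\eta\mid Y)=0\quad\Longrightarrow\quad \E\chi(Y+\eta)\le\E\chi(Y)+\tfrac M2\,\E|\eta|^2.
\end{equation}

\begin{remark}
Admissible choices of $f$ include $m^q-m$ with $q>1$, $m\log m$, the convex indicator function of $[0,m_{\max}]$ with $m_{\max}>1$, and their positive combinations. The indicator function of $\{0\}$ is an admissible $\phi_0$; it gives the market clearing condition $D=Q(t)$. A term $b(t)\cdot D$ with $b$ Lipschitz can be moved from $\phi$ to $L$. In this way one covers the price potential of \cite[Example 2]{BLP}.
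\end{remark}

\paragraph{Coupled system.}
The unknowns are a density $m$, a probability measure $\pi(k,x,\cdot)$ on velocities, a value function $u$, a congestion term $\gamma$ with $\gamma(0,\cdot)=0$, and a price $P(k)\in\R^d$. For $0\le k<T$ and $x,y\in S$, we require
\begin{equation}\label{eq:MFG}\tag{MFG$_h$}
\left\{
\begin{array}{cl}
\text{(i)} & u(k,x)=\displaystyle\min_{v\in\R^d}\big\{hL(t_k,v)+hP(k)\cdot v+\E\, u(k+1,R(x+hv))\big\}\\
&\hspace{4em}{}+hV(t_k,x)+h\gamma(k,x),\\[.2em]
& u(T,x)=\Psi(x)+hV(1,x)+h\gamma(T,x),\\[.5em]
\text{(ii)} & \pi(k,x,\cdot)\text{ is concentrated on the minimizers in (i)},\\[.5em]
\text{(iii)} & m(k+1,y)=\sum_{z\in S}m(k,z)\int\Pb(R(z+hv)=y)\,\pi(k,z,dv),\\[.2em]
& m(0,y)=h^{-d}\int\Pb(R(z)=y)\,m_0(dz),\\[.5em]
\text{(iv)} & \gamma(k+1,x)\in\partial f(m(k+1,x)),\\[.5em]
\text{(v)} & P(k)\in\partial\phi\big(t_k,\,h^d\sum_{z\in S}m(k,z)\int v\,\pi(k,z,dv)\big).
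\end{array}
\right.
\end{equation}

\begin{remark}
This is the model of \cite{BLP}, in which the cost of a transition law is the least value of $h\,\E L(t_k,v)$ among the random velocities producing it. There are two minor differences. The price is a vector, and transitions are labelled by their displacement in $h\Z^d$, so that turns around the torus are counted.
\end{remark}

\subsection{Potential problem}

A \emph{flow} $w$ is a family of laws of pairs $(Z_k,v_k)\in S\times\R^d$, $0\le k<T$, with $\E|v_k|^2<\infty$, such that
\[
\cL(Z_0)=\cL(R(X_0))\ \text{ where }\cL(X_0)=m_0,\qquad \cL(Z_{k+1})=\cL(R(Z_k+hv_k)).
\]
For $k=T-1$, the last relation defines the law of $Z_T$. Any controlled chain defines a flow, even if its controls depend on the past. We set $m^w(k,x)=h^{-d}\Pb(Z_k=x)$, $D^w(k)=\E v_k$, and
\begin{align*}
\cA_h(w)&=\sum_{k=0}^{T-1}h\,\E L(t_k,v_k)+\sum_{k=1}^{T}h\,\E V(t_k,Z_k)+\E\Psi(Z_T),\\
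\cE_h(w)&=1+\sum_{k=0}^{T-1}h\,\E|v_k|^2.
\end{align*}
These quantities are affine in $w$. The discrete potential problem is the convex problem
\begin{equation}\label{eq:Ph}\tag{P$_h$}
\inf_w\ \cJ_h(w):=\cA_h(w)+\iint f(m^w)+\sum_{k=0}^{T-1}h\,\phi(t_k,D^w(k)).
\end{equation}
The next lemma is the counterpart of the duality results of \cite{BLP}.

\begin{lemma}\label{lem:dual}
System \eqref{eq:MFG} has a solution. For any solution, the flow defined by $(m,\pi)$ solves \eqref{eq:Ph}, and every flow $w$ satisfies
\begin{multline}\label{eq:dual}
\vPh+\iint f^\star(\gamma)+\sum_{k=0}^{T-1} h\,\phi_0^\star(P(k))\\
\le\cA_h(w)+\iint\gamma\, m^w+\sum_{k=0}^{T-1} h\,P(k)\cdot(D^w(k)-Q(t_k)).
\end{multline}
\end{lemma}

\begin{proof}
Consider a solution. By dynamic programming, its flow minimizes the right-hand side of \eqref{eq:dual}. By the Fenchel--Young inequality, this right-hand side is at most $\cJ_h(w)+\iint f^\star(\gamma)+\sum_kh\phi_0^\star(P(k))$. By (iv) and (v), equality holds for the flow of the solution. This proves its optimality and \eqref{eq:dual}.

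We turn to existence. Let $a(m,D)$ be the infimum of $\cA_h$ over the flows with densities $(m(k))_{k\ge1}$ and demands $D$. Any two laws on $S$ can be joined in one step with any mean velocity, since a random vector of $\Z^d$ can be added to the displacement. Thus the convex function $a$ is finite whenever each $m(k)$ is a probability density. Let $b(m,D)$ be the sum of the last two terms of $\cJ_h$. The relative interiors of the domains of $a$ and $b$ meet, at a point with $m=1$.

In particular \eqref{eq:Ph} is feasible. By \eqref{eq:growth}, minimizing sequences have bounded second moments, so a minimizer $w$ exists. The sum rule \cite[Theorem 23.8]{Roc} gives $0\in\partial a+\partial b$ at $(m^w,D^w)$. Hence there is a pair $(\gamma,P)$ satisfying (iv) and (v) for which $w$ minimizes the right-hand side of \eqref{eq:dual}. Define $u$ by (i). Let $\pi(k,x,\cdot)$ be the conditional law of $v_k$ where $m^w(k,x)>0$, and the Dirac mass at a minimizer in (i) elsewhere. Then (ii) holds by dynamic programming.
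\end{proof}

\section{Continuous problem}\label{sec:continuous}

We understand \eqref{eq:formal} through its potential problem, written in terms of trajectories. A process $(X_t)_{t\in[0,1]}$ in $\R^d$ is \emph{admissible} if its paths are absolutely continuous, $\cL(X_0)=m_0$, and
\[
\cE(X):=1+\E\int_0^1|\dot X_t|^2dt<\infty.
\]
We set $m^X_t=\cL(X_t)$, $D^X(t)=\E\dot X_t$, and
\[
\cA(X)=\E\Big(\int_0^1\big(L(t,\dot X_t)+V(t,X_t)\big)dt+\Psi(X_1)\Big).
\]
The continuous potential problem is
\begin{equation}\label{eq:P}\tag{P}
\inf_X\ \cJ(X):=\cA(X)+\int_0^1\big(F(m^X_t)+\phi(t,D^X(t))\big)dt.
\end{equation}

\begin{lemma}\label{lem:cont}
Problem \eqref{eq:P} has a solution, $\vP\le C$, and every solution $\bar X$ satisfies $\cE(\bar X)\le C$. Let $\bar m=m^{\bar X}$, $\bar D=D^{\bar X}$, and
\begin{equation}\label{eq:price}
\bar P(t)=-\E\Big(\nabla_vL(t,\dot{\bar X}_t)+\int_t^1\nabla V(s,\bar X_s)\,ds+\nabla\Psi(\bar X_1)\Big).
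\end{equation}
Then $\bar P$ is an equilibrium price: $\bar P(t)\in\partial\phi(t,\bar D(t))$ for a.e.\ $t$, and $\bar X$ minimizes $\cA(X)+\int_0^1(F(m_t^X)+\bar P\cdot D^X)\,dt$.
\end{lemma}

\begin{proof}
The process $X_0+\int_0^tQ$ has cost at most $C$. With \eqref{eq:growth}, this gives the two bounds. The laws of a minimizing sequence, with $X_0\in[0,1]^d$, are therefore tight on $C([0,1];\R^d)$, and the demands are bounded in $L^2$. Each term of $\cJ$ is l.s.c.\ for the corresponding weak convergences, so a solution exists.

Let $r\in H^1(0,1;\R^d)$ be deterministic, with $r(0)=0$. Taylor's formula gives
\begin{equation}\label{eq:translate}
\cA(\bar X+r)\le\cA(\bar X)-\int_0^1\bar P\cdot\dot r\,dt+C\|\dot r\|_{L^2}^2.
\end{equation}
Compare $\bar X$ with $\bar X+sr$, use the convexity of $\phi$, and let $s\downarrow0$. This yields $\int(\phi(t,\bar D+\dot r)-\phi(t,\bar D))\ge\int\bar P\cdot\dot r$ for all $r$, hence the inclusion.

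Now let $X$ be admissible and take $\dot r=D^X-\bar D$. Consider the process equal to $X-sr$ with probability $s$, and to $\bar X-sr$ otherwise. Its demand is $\bar D$. By \eqref{eq:translate} and the convexity of $F$, its cost is at most
\[
\cJ(\bar X)+s\Big(\cA(X)-\cA(\bar X)+\int_0^1\big(F(m^X_t)-F(\bar m_t)+\bar P\cdot\dot r\big)dt\Big)+O(s^2).
\]
The factor of $s$ must be nonnegative, which is the last claim.
\end{proof}

\paragraph{Pressure.}
Let $\xi\in C^1([0,1]\times\Td;\R^d)$ satisfy $\xi(0,\cdot)=0$. We define
\begin{align}\label{eq:Lambda}
\Lambda(\xi)={}&\E\int_0^1\Big(\big(\nabla_vL(t,\dot{\bar X}_t)+\bar P(t)\big)\cdot\frac{d}{dt}\xi(t,\bar X_t)+\nabla V(t,\bar X_t)\cdot\xi(t,\bar X_t)\Big)dt\notag\\
&+\E\big(\nabla\Psi(\bar X_1)\cdot\xi(1,\bar X_1)\big).
\end{align}
For a smooth solution of \eqref{eq:formal}, the balance of momentum reads $\Lambda(\xi)=\iint\bar p\,\dv\xi$. Here $\bar p=f^\star(\gamma)=m\gamma-f(m)$ is the pressure. For a pure density constraint, $\bar p$ is $m_{\max}$ times the toll paid in the saturated region. In general we take the balance of momentum as the definition: $\Lambda$ is the distribution $-\nabla\bar p$.

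\section{From the continuous to the discrete problem}\label{sec:up}

\subsection{Moving a cloud on the grid}

The following lemma is one-dimensional and written for a unit mesh. It says that the scheme can translate and widen a smooth cloud exactly, with almost equal velocities for all its members.

\begin{lemma}\label{lem:cloud}
Let $U,B,W$ be independent real random variables, with $U$ uniform on $[-\frac12,\frac12]$, $B$ integrable, $\E W=0$ and $|W|\le\frac12$. Let $g$ be the density of $A=U+B$, and let $a\in\R$. Set $J=[A]$ and $J'=[A+a+W]$. There is a random velocity $v$, jointly distributed with $J$, such that
\[
\E v=a,\qquad \E|v-a|^2\le\min\big\{\tfrac94,\,144\,I(g)\big\},
\]
and such that $[J+v+U']$ has the law of $J'$, where $U'$ is an independent copy of $U$.
\end{lemma}

\begin{proof}
Subtracting an integer from $a$ and $v$, we may assume $|a|\le\frac12$. Then $|J'-J|\le1$.

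\noindent\textit{Step 1: construction.} Let $p_j=\Pb(J=j)$. The net flux from $j$ to $j+1$ is
\[
\Phi_j=\Pb(J\le j)-\Pb(J'\le j)=\Pb(J=j,J'=j+1)-\Pb(J=j+1,J'=j).
\]
The second expression gives $(\Phi_j)_++(\Phi_{j-1})_-\le p_j$, where $z_\pm=\max\{\pm z,0\}$. For $p_j>0$, set
\[
r=\Phi_j/p_j,\qquad l=\Phi_{j-1}/p_j,\qquad s=r_++l_-\le1.
\]
Given $J=j$, let $v=s$ with probability $r_+/s$ and $v=-s$ with probability $l_-/s$. If $s=0$, let $v=0$.

After rounding, the mass $(\Phi_j)_+$ moves from $j$ to $j+1$, and the mass $(\Phi_{j-1})_-$ moves from $j$ to $j-1$. The net fluxes are the $\Phi_j$, so the new law is that of $J'$. Rounding is unbiased, hence $\E v=\E J'-\E J=a$. Also $|v-a|\le\frac32$.

\noindent\textit{Step 2: variance.} Assume $I(g)<\infty$. We have
\[
\E\big(|v-a|^2\mid J=j\big)=(r_+-l_--a)^2+4r_+l_-\le2\big(|r-a|+|l-a|\big)^2.
\]
Here we used $a=a_+-a_-$ for the first term and $4r_+l_-\le(r-l)^2$ for the second.

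Let $N_j=[j-\frac32,j+\frac32]$ and $e_j=\int_{N_j}|g'|$. Since $p_j$ is the mean of $g$ over $[j-\frac12,j+\frac12]$, we have $|g-p_j|\le e_j$ on $N_j$. Moreover,
\[
\Phi_j=\E\int_{j+1/2-a-W}^{j+1/2}g,\qquad \E(a+W)=a,\qquad|a+W|\le1.
\]
Hence $|\Phi_j-ap_j|\le e_j$ and $|\Phi_{j-1}-ap_j|\le e_j$. It follows that
\[
p_j\,\E\big(|v-a|^2\mid J=j\big)\le8p_j\min\{1,e_j^2/p_j^2\}\le\frac{16\,e_j^2}{p_j+e_j}.
\]
By the Cauchy--Schwarz inequality, $e_j^2\le3(p_j+e_j)\int_{N_j}|g'|^2/g$. Almost every point lies in three intervals $N_j$. Summing over $j$ gives the bound $144\,I(g)$.
\end{proof}

\subsection{Construction of a flow}

For $t\in(t_{k-1},t_k]$, set
\begin{equation}\label{eq:kernel}
e(t)=h\sum_{j=0}^{k-1}Q(t_j)-\int_0^tQ,\qquad K_t=\cL\big(e(t)+h(U+W_1+\dots+W_k)\big).
\end{equation}
Then $|e(t)|\le2Mh$, and the kernel $K_t$ has width $O(\sqrt h)$. We write $K*m$ for the map $t\mapsto K_t*m_t$. Let also $\beta_k(t)=(1-|t-t_k|/h)_+$.

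\begin{proposition}\label{prop:up}
For every admissible process $X$, there is a flow $w$ such that
\begin{gather}
m^w=\Pi(K*m^X),\qquad D^w(k)-Q(t_k)=\frac1h\int_0^1\beta_k\,(D^X-Q)\,dt,\label{eq:marg}\\
\cA_h(w)\le\cA(X)+C\eps\,\cE(X).\label{eq:action}
\end{gather}
In particular, $\cJ_h(w)\le\cJ(X)+C\eps\,\cE(X)$.
\end{proposition}

\begin{proof}
\textit{Step 1: sampling at random times.} Let $\theta$ be uniform on $[0,1]$ and independent of $X$, and let $s_k=t_k-\theta h$. Set $a(t)=\dot X_t-Q(t)$ for $t\in[0,1]$ and $a(t)=0$ for $t<0$. Define
\[
Y_k=X_0+\int_0^{s_k}a+h\sum_{j=0}^{k-1}Q(t_j),\qquad b_k=\frac{Y_{k+1}-Y_k}{h}=Q(t_k)+\frac1h\int_{s_k}^{s_{k+1}}a.
\]
Then $Y_0=X_0$, and $Y_k=X_{s_k}+e(s_k)$ for $k\ge1$. Since $\Pb(s_k<t<s_{k+1})=\beta_k(t)$,
\begin{equation}\label{eq:meanb}
\E b_k-Q(t_k)=\frac1h\int_0^1\beta_k\,(D^X-Q)\,dt.
\end{equation}
Jensen's inequality gives $hL(t_k,b_k)\le\int_{s_k}^{s_{k+1}}L(t_k,Q(t_k)+a(t))\,dt$. The integrand is at most $C$ for $t<0$, and at most $L(t,\dot X_t)+Ch(1+|\dot X_t|^2)$ for $t>0$. The remaining interval $[s_T,1]$ pays for the change in the terminal cost: by \eqref{eq:growth},
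\[
\Psi(Y_T)\le\Psi(X_1)+M\int_{s_T}^1|\dot X_t|\,dt+Ch\le\Psi(X_1)+\int_{s_T}^1L(t,\dot X_t)\,dt+Ch.
\]
Finally, $h\,\E V(t_k,Y_k)\le\int_{t_{k-1}}^{t_k}\E V(t,X_t)\,dt+Ch^2$ for $k\ge1$. Therefore
\begin{equation}\label{eq:sampled}
\sum_{k=0}^{T-1}h\,\E L(t_k,b_k)+\sum_{k=1}^Th\,\E V(t_k,Y_k)+\E\Psi(Y_T)\le\cA(X)+Ch\,\cE(X).
\end{equation}

\noindent\textit{Step 2: clouds.} Fix $k$ and condition on $(X,\theta)$. Apply Lemma \ref{lem:cloud} independently in each coordinate, with
\[
B=Y_k/h+W_1+\dots+W_k,\qquad W=W_{k+1},
\]
and with $b_k$ as the mean velocity. We obtain a pair $(Z_k,v_k)=(hJ,v)$. The conditional law of $Z_k$ is that of $h[Y_k/h+U+W_1+\dots+W_k]$. The conditional law of $R(Z_k+hv_k)$ is given by the same formula with $k+1$ in place of $k$. The laws of these pairs thus form a flow $w$.

The point $Z_k$ is the grid point nearest to $Y_k+h(U+W_1+\dots+W_k)$, which gives the first identity in \eqref{eq:marg}. The second follows from \eqref{eq:meanb}.

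Conditionally on $(X,\theta)$, both $v_k-b_k$ and $Z_k-Y_k$ are centered. For $k\ge1$, the Fisher information in Lemma \ref{lem:cloud} is at most $4\pi^2/k$. Hence
\[
\E|v_k-b_k|^2\le\frac{C}{k+1},\qquad\E|Z_k-Y_k|^2\le Ch^2(k+1)\le Ch.
\]
By \eqref{eq:taylor}, $\cA_h(w)$ exceeds the left-hand side of \eqref{eq:sampled} by at most $Ch\sum_{k=1}^T1/k\le C\eps$. This proves \eqref{eq:action}.

\noindent\textit{Step 3: potentials.} Jensen's inequality gives $\iint f(m^w)\le\int_0^1F(m_t^X)\,dt$. Since $\int_0^1\beta_k\le h$ and $\phi_0(0)=0$, it also gives $h\phi(t_k,D^w(k))\le\int_0^1\beta_k\,\phi(t,D^X)\,dt$. We conclude using $\sum_k\beta_k\le1$ and $\phi\ge0$.
\end{proof}

\section{From the discrete to the continuous problem}\label{sec:down}

\subsection{Two couplings}

The first lemma shows that a wide Gaussian cloud absorbs the rounding noise.

\begin{lemma}\label{lem:gauss}
Let $n\ge1$, $\sigma=h\sqrt n$ and $\sigma'=h\sqrt{n+1}$. Let $\omega$ be a centered real random variable with $|\omega|\le h$, and let $G'$ be an independent standard Gaussian variable. There is a standard Gaussian variable $G$, which is an increasing function of $\omega+\sigma'G'$, such that
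\[
\E|\omega+\sigma'G'-\sigma G|^2\le4h^2/n.
\]
\end{lemma}

\begin{proof}
Let $\mu$ and $\nu$ be the laws on $\R$ of $\omega+\sigma'G'$ and $\sigma'G'$. Let $\tilde\omega$ be an independent copy of $\omega$. A Gaussian integration, together with $e^z\le1+z+z^2$ for $|z|\le1$, gives
\[
\int\Big(\frac{d\mu}{d\nu}\Big)^2d\nu=\E\exp\big(\omega\tilde\omega/\sigma'^2\big)\le1+h^4/\sigma'^4.
\]
Hence the relative entropy of $\mu$ with respect to $\nu$ is at most $h^4/\sigma'^4$. By Talagrand's inequality \cite{Tal}, the squared quadratic transport distance between $\mu$ and $\nu$ is at most $2\sigma'^2$ times this entropy. On $\R$ the increasing coupling is optimal. It defines $G$, with $\E|\omega+\sigma'G'-\sigma'G|^2\le2h^2/n$. It remains to note that $\sigma'-\sigma\le h/(2\sqrt n)$.
\end{proof}

The second lemma controls the congestion between two grid times. It is the displacement convexity theorem of \cite{McC,Agueh}, adapted to the torus and to a prescribed mean displacement. We prove it in Appendix \ref{app}.

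\begin{lemma}\label{lem:interp}
Let $c\in C^2(\R^d)$ be uniformly convex with bounded Hessian. Let $(Y,\Delta)$ be a random pair in $\Td\times\R^d$ with $\E|\Delta|^2<\infty$. Assume that $F$ is finite at $\mu=\cL(Y)$ and at $\nu=\cL(Y+\Delta)$. Then there is a pair $(Y',\Delta')$ such that $\cL(Y')=\mu$, $\cL(Y'+\Delta')=\nu$, $\E\Delta'=\E\Delta$, $\E c(\Delta')\le\E c(\Delta)$, and
\[
F(\cL(Y'+s\Delta'))\le(1-s)F(\mu)+sF(\nu)\qquad\text{for all }s\in[0,1].
\]
\end{lemma}

\subsection{Construction of a process}

The initial width of the clouds will be $h\sqrt N$, with $1\le N\le T$. We need a pair $(X_0,\zeta)$ and a number $\kappa$ such that
\begin{equation}\label{eq:initial}
\cL(X_0)=m_0,\quad\cL(X_0+\zeta)=\cL(X_0+h\sqrt NG),\quad\E\zeta=0,\quad\E|\zeta|^2\le\kappa h^2.
\end{equation}
For $N=1$ we can always take $\zeta=hG$ and $\kappa=d$.

\begin{proposition}\label{prop:down}
If \eqref{eq:initial} holds, then every flow $w$ satisfies
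\[
\vP\le\cJ_h(w)+Ch\,\Sigma,\qquad\text{where}\quad\Sigma=\cE_h(w)+\kappa+\sum_{k=0}^{T-1}\frac1{k+N}.
\]
\end{proposition}

\begin{proof}
We may assume $\cJ_h(w)<\infty$.

\noindent\textit{Step 1: removing the noise.} Let $\sigma_k=h\sqrt{k+N}$ and $\mu_k=\cL(Z_k+hU+\sigma_kG)$. The measure $\mu_k$ is a convolution of the piecewise constant density $m^w(k)$. By Jensen's inequality,
\begin{equation}\label{eq:Fmu}
F(\mu_k)\le F(m^w(k)),\qquad F(\mu_0)\le F(m_0)\le M.
\end{equation}
Fix $k<T$ and condition on $(Z_k,v_k)$. The noise $\omega=R(Z_k+hv_k)-Z_k-hv_k$ has independent centered coordinates, bounded by $h$. Apply Lemma \ref{lem:gauss} to each of them, and set $\eta=\omega+\sigma_{k+1}G'-\sigma_kG$. The point $Z_k+hU+\sigma_kG$ has law $\mu_k$. After the displacement $hv_k+\eta$, it has law $\mu_{k+1}$. Moreover $\eta$ is conditionally centered, and $\E|\eta|^2\le4dh^2/(k+N)$.

Now use \eqref{eq:taylor}, and Lemma \ref{lem:interp} with $c=L(t_k,\cdot/h)$. We obtain a displacement $hb_k$ from $\mu_k$ to $\mu_{k+1}$ which satisfies the conclusion of that lemma, with
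\begin{equation}\label{eq:bk}
\E b_k=D^w(k),\qquad\E L(t_k,b_k)\le\E L(t_k,v_k)+\frac{C}{k+N}.
\end{equation}

\noindent\textit{Step 2: the initial step.} The displacement $\zeta$ takes $m_0$ to $\cL(X_0+\sigma_0G)$. The centered displacement $R(X_0)-X_0+hU$ takes the latter measure to $\mu_0$. We glue these two couplings and apply Lemma \ref{lem:interp} with $c=|\cdot|^2$. This gives a displacement $hb_{-1}$ from $m_0$ to $\mu_0$, with $\E b_{-1}=0$ and $\E|b_{-1}|^2\le C(1+\kappa)$. By \eqref{eq:growth} and \eqref{eq:bk},
\begin{equation}\label{eq:benergy}
\sum_{k=-1}^{T-1}h\,\E|b_k|^2\le C\Sigma.
\end{equation}

\noindent\textit{Step 3: concatenation.} Gluing the steps gives a piecewise affine process $(Y_t)_{t\in[-h,1]}$. It has slope $b_k$ on $(t_k,t_{k+1})$, with $\cL(Y_{-h})=m_0$ and $\cL(Y_{t_k})=\mu_k$. Let $Q_h=Q(t_k)$ on $[t_k,t_{k+1})$ for $k\ge0$, and $Q_h=0$ on $[-h,0)$. Define the admissible process
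\[
X_t=Y_{t-h}+r(t),\qquad r(t)=\int_0^t\big(Q(s)-Q_h(s-h)\big)ds.
\]
We have $|r|\le Ch$. Also $|\dot r|\le C$ on $(0,h)$ and $|\dot r|\le Ch$ on $(h,1)$.

The function $D^X-Q$ vanishes on $(0,h)$ and equals $D^w(k)-Q(t_k)$ on $(t_{k+1},t_{k+2})$. Since $\phi$ and $F$ are nonnegative, Lemma \ref{lem:interp} and \eqref{eq:Fmu} give
\[
\int_0^1\phi(t,D^X)\,dt\le\sum_{k=0}^{T-1}h\,\phi(t_k,D^w(k)),\qquad\int_0^1F(m^X_t)\,dt\le\iint f(m^w)+2Mh.
\]
By \eqref{eq:growth} and \eqref{eq:benergy},
\begin{align*}
\E\int_0^1L(t,\dot X_t)\,dt&\le\sum_{k=0}^{T-2}h\,\E L(t_k,b_k)+Ch\Sigma,\\
\E\Psi(X_1)&\le\E\Psi(Y_1)+h\,\E L(t_{T-1},b_{T-1})+Ch.
\end{align*}
For $t\in(t_{k-1},t_k)$ we have $|X_t-Y_{t_k}|\le h(C+|b_{k-2}|+|b_{k-1}|)$. Hence
\[
\E\int_0^1V(t,X_t)\,dt\le\sum_{k=1}^Th\,\E V(t_k,Y_{t_k})+Ch\Sigma.
\]
Finally $\sigma_k^2\le2h$, so \eqref{eq:taylor} gives $\E V(t_k,Y_{t_k})\le\E V(t_k,Z_k)+Ch$ and $\E\Psi(Y_1)\le\E\Psi(Z_T)+Ch$. Adding these inequalities and using \eqref{eq:bk}, we obtain $\cJ(X)\le\cJ_h(w)+Ch\Sigma$.
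\end{proof}

\section{Error estimates}\label{sec:error}

In this section $\bar X$ is any solution of \eqref{eq:P}, and $(m,\pi,u,\gamma,P)$ is any solution of \eqref{eq:MFG}.

\subsection{Value}

\begin{theorem}\label{thm:value}
Under Assumption \ref{A:data}, there is a constant $C$, depending only on $d$ and $M$, such that
\[
|\vPh-\vP|\le C\,h\log(1/h).
\]
If moreover $m_0$ has a density with $I(m_0)<\infty$, then
\[
|\vPh-\vP|\le C\,(1+I(m_0))\,h.
\]
\end{theorem}

\begin{proof}
\textit{Step 1: general case.} Proposition \ref{prop:up}, applied to $\bar X$, gives $\vPh\le\vP+C\eps\le C$. By \eqref{eq:growth}, a solution $w$ of \eqref{eq:Ph} then satisfies $\cE_h(w)\le C$. Proposition \ref{prop:down} with $N=1$ gives $\vP\le\vPh+C\eps$.

\noindent\textit{Step 2: lower bound when $I(m_0)<\infty$.} The densities $\nu_s=\cL(X_0+\sqrt sG)$ are smooth and positive for $s>0$. They solve the continuity equation with velocity field $z_s=-\frac12\nabla\log\nu_s$, and
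\[
\int z_s\,\nu_s=0,\qquad\int|z_s|^2\nu_s=\tfrac14I(\nu_s)\le\tfrac14I(m_0).
\]
Let $(y_s)_{0<s\le h}$ be the integral curve of this field ending at a random point of law $\nu_h$. Then $\cL(y_s)=\nu_s$ and $\E\int_0^h|\dot y_s|^2ds\le hI(m_0)/4$. Thus $y_0=\lim_{s\downarrow0}y_s$ exists and has law $m_0$. The pair $(y_0,y_h-y_0)$ satisfies \eqref{eq:initial} with $N=T$ and $\kappa=I(m_0)/4$. Proposition \ref{prop:down} now gives $\vP\le\vPh+C(1+I(m_0))h$.

\noindent\textit{Step 3: upper bound when $I(m_0)<\infty$.} We repeat Step 1 of Proposition \ref{prop:up} for $\bar X$, with the delayed times $s_k=t_k-(1+\theta)h$. Now $b_0=Q(0)$, and $\cL(Y_1)$ is a translate of $m_0$. For $k\ge2$, $\cL(Y_k)$ is an average over $t\in(t_{k-2},t_{k-1})$ of translates of $\bar m_t$ by vectors of size $O(h)$. For $k\ge1$, \eqref{eq:meanb} holds with $\beta_{k-1}$ in place of $\beta_k$. Estimate \eqref{eq:sampled} still holds: the times differ by at most $2h$, and the first and last intervals contribute $O(h)$ to the terms in $V$.

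We use clouds of constant width. For $k\ge1$, apply Lemma \ref{lem:cloud} as before, with $B=Y_k/h+\sqrt T\,G$ and $W=0$. The Fisher information is at most $1/T$. Thus $Z_k$ has the law of $R(Y_k+\sqrt hG)$, and
\[
\E|v_k-b_k|^2\le Ch,\qquad\E|Z_k-Y_k|^2\le Ch.
\]
For $k=0$, take the pair $(X_0,\zeta)$ found in Step 2 and set
\[
Z_0=R(X_0),\qquad v_0=Q(0)+(X_0+\zeta-Z_0)/h.
\]
Then $R(Z_0+hv_0)$ has the law of $Z_1$. Also $\E v_0=Q(0)$ and $\E|v_0|^2\le C(1+I(m_0))$. We have defined a flow $w$. By \eqref{eq:taylor} and \eqref{eq:sampled}, $\cA_h(w)\le\cA(\bar X)+C(1+I(m_0))h$. Jensen's inequality bounds the two potentials as before, with the additional term $hF(m_0)\le Mh$.
\end{proof}

\subsection{Density}

\begin{theorem}\label{thm:density}
Let Assumption \ref{A:data} hold, and assume that $\rho\mapsto f(\rho)-\frac\lambda2\rho^2$ is convex for some $\lambda>0$. Then
\[
\iint|m-\bar m|^2\le\frac C\lambda\,h\log(1/h).
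\]
\end{theorem}

\begin{proof}
Let $\|\cdot\|$ be the norm of $L^2([0,1]\times\Td)$. It is finite at $\bar m$, by strong convexity. Let $w$ be the flow associated with $\bar X$ by Proposition \ref{prop:up}. Applying Jensen's inequality to $f(\rho)-\frac\lambda2\rho^2$ in Step 3 of that proposition, we get
\[
\cJ_h(w)\le\vP+C\eps-\tfrac\lambda2\big(\|\bar m\|^2-\|m^w\|^2\big).
\]
On the other hand, strong convexity and the optimality of $(m,\pi)$ give $\cJ_h(w)\ge\vPh+\frac\lambda2\|m^w-m\|^2$. The operator $\Pi$ is an orthogonal projection. By Theorem \ref{thm:value}, it follows that
\[
\|m-m^w\|^2+\|m^w-K*\bar m\|^2+\big(\|\bar m\|^2-\|K*\bar m\|^2\big)\le C\eps/\lambda.
\]
It remains to bound $\|\bar m-K*\bar m\|^2$ by a multiple of the term in parentheses. By Parseval's identity, it suffices to show that
\begin{equation}\label{eq:fourier}
|1-\hat K_t(n)|^2\le C\big(1-|\hat K_t(n)|^2\big)\qquad\text{for all }n\in\Z^d.
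\end{equation}
We have $\hat K_t(n)=c\exp(-2\pi i\,n\cdot e(t))$. Here $c$ is a product of factors $\E\cos(2\pi hn_jA)$, where $A$ is a coordinate of $U$ or of some $W_i$. If $h|n|_\infty\le\frac12$, all factors are nonnegative. Otherwise, one of the factors $\sin(\pi hn_j)/(\pi hn_j)$ coming from $U$ shows that $|c|\le2/\pi$. In both cases $c\ge-2/\pi$, so $(1-c)^2\le C(1-c^2)$. The factors coming from $U$ also give $\min\{1,h^2|n|^2\}\le C(1-c^2)$. Since $|e(t)|\le2Mh$, we have $|1-\hat K_t(n)|\le1-c+C\min\{1,h|n|\}$. This proves \eqref{eq:fourier}.
\end{proof}

\subsection{Price and pressure}

We interpolate the discrete price in time, and average the discrete pressure $f^\star(\gamma)$ with the kernel \eqref{eq:kernel}:
\[
P_h(t)=\sum_{k=0}^{T-1}P(k)\beta_k(t),\qquad p_h(t,x)=\int_{\Td}f^\star(\gamma(t,x+z))\,K_t(dz).
\]
The next theorem requires neither differentiability nor strict convexity of $f$ and $\phi$.

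\begin{theorem}\label{thm:mult}
Let Assumption \ref{A:data} hold, and let $\bar P$ and $\Lambda$ be given by \eqref{eq:price} and \eqref{eq:Lambda}. Then
\[
\|P_h-\bar P\|_{L^2(0,1)}\le C\sqrt{h\log(1/h)}.
\]
Moreover, for every $\xi\in C^2([0,1]\times\Td;\R^d)$ with $\xi(0,\cdot)=0$,
\[
\Big|\iint p_h\dv\xi-\Lambda(\xi)\Big|\le C\sqrt{h\log(1/h)}\;\|\xi\|_{C^2}.
\]
In particular, $\bar P$ and $\Lambda$ are the same for all solutions of \eqref{eq:P}.
\end{theorem}

\begin{proof}
\textit{Step 1: deformations.} Let $\Theta_t$ be diffeomorphisms of $\R^d$, with $\Theta_t-\mathrm{id}$ periodic, such that $X_t=\Theta_t(\bar X_t)$ is admissible. Let $j_t$ be the density of the image of Lebesgue measure under $\Theta_t$. We claim that
\begin{equation}\label{eq:key}
\iint p_h(1-j)-\int_0^1P_h\cdot(D^X-\bar D)\,dt\le\cA(X)-\cA(\bar X)+C\eps\,\cE(X).
\end{equation}
Let $w$ be the flow associated with $X$ by Proposition \ref{prop:up}. Since $\gamma$ is constant on cells, \eqref{eq:marg} and the Fenchel--Young inequality give
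\[
\iint\gamma\,m^w=\iint\int\gamma(t,\Theta_t(x)+z)\,\bar m_t(x)\,K_t(dz)\,dx\,dt\le\iint p_h\,j+\int_0^1F(\bar m_t)\,dt.
\]
If $f=0$, then $\bar m_t$ may be singular, but the inequality still holds because $\gamma\le0$ and $p_h=0$. Next, \eqref{eq:marg} gives
\[
\sum_kh\,P(k)\cdot(D^w(k)-Q(t_k))=\int_0^1P_h\cdot(D^X-\bar D)\,dt+\int_0^1P_h\cdot(\bar D-Q)\,dt.
\]
The last integral is at most $\sum_kh\phi_0^\star(P(k))+\int_0^1\phi(t,\bar D)\,dt$, by the Fenchel--Young inequality and because $\phi_0$ and $\phi_0^\star$ are nonnegative. Insert these bounds and \eqref{eq:action} into \eqref{eq:dual}. Since $\iint f^\star(\gamma)=\iint p_h$ and $\cJ(\bar X)\le\vPh+C\eps$, we obtain \eqref{eq:key}.

\noindent\textit{Step 2: price.} Take $\Theta_t(x)=x+r(t)$, with $r\in H^1$ and $r(0)=0$. Then $j=1$ and $\cE(X)\le C(1+\|\dot r\|_{L^2}^2)$. By \eqref{eq:translate} and \eqref{eq:key}, there is a constant $C_1=C_1(d,M)$ such that
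\[
\int_0^1(\bar P-P_h)\cdot\dot r\,dt\le C_1\|\dot r\|_{L^2}^2+C_1\eps.
\]
The choice $\dot r=(\bar P-P_h)/(2C_1)$ proves the first estimate.

\noindent\textit{Step 3: pressure.} Assume first that $\delta=\|\xi\|_{C^2}\le\delta_0$, where $\delta_0=\delta_0(d)\le1$ ensures $|\dv\xi|\le\frac12$. For fixed $t$, consider the flow of the vector field
\[
z_s=\frac{\xi(t,\cdot)}{1-s\dv\xi(t,\cdot)},\qquad s\in[0,1],
\]
and let $\Theta_t$ be its value at $s=1$. The density $1-s\dv\xi$ solves the associated continuity equation. Hence $j=1-\dv\xi$. Also $\Theta_0=\mathrm{id}$.

In the $C^1$ norm in $(t,x)$, we have $z_s=O(\delta)$ and $z_s-\xi=O(\delta^2)$. The flow therefore differs from the identity by $O(\delta)$ in this norm. Integrating in $s$ gives $\|\Theta-\mathrm{id}-\xi\|_{C^1}\le C\delta^2$. Since $\cE(\bar X)\le C$ and $\|\bar P\|_{L^2}\le C$, Taylor's formula yields
\[
\cA(X)-\cA(\bar X)+\int_0^1\bar P\cdot(D^X-\bar D)\,dt\le\Lambda(\xi)+C\delta^2.
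\]
We also have $\cE(X)\le C$ and $\|D^X-\bar D\|_{L^2}\le C\delta$. With \eqref{eq:key} and Step 2, this gives
\[
\iint p_h\dv\xi-\Lambda(\xi)\le C\big(\delta^2+\delta\sqrt\eps+\eps\big).
\]
The left-hand side is linear in $\xi$. For a general $\xi\ne0$, we apply this bound to $\pm\delta_0\sqrt\eps\,\xi/\|\xi\|_{C^2}$.

Finally, $P_h$ and $p_h$ do not depend on the choice of $\bar X$. Letting $h\to0$ proves the last claim.
\end{proof}

\section{Examples}\label{sec:examples}

We show that neither order in Theorem \ref{thm:value} can be improved under its assumptions. In both examples,
\[
d=1,\qquad f=0,\qquad V=0,\qquad Q=\tfrac12,\qquad L(t,v)=\tfrac12(v-\tfrac12)^2.
\]
Fix a smooth periodic function $\psi$ such that $\psi(y)\ge-y^2/2$ on $\R$, with equality on $[-\frac14,\frac14]$. It is obtained by cutting off $-y^2/2$ inside $(-\frac12,\frac12)$. Since $\psi''$ is bounded,
\begin{equation}\label{eq:psi}
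\psi(y)\le-\tfrac12y^2+C\big(|y|-\tfrac14\big)_+^2\qquad\text{for all }y\in\R.
\end{equation}
We lift the chain to $h\Z$ and write $y_k=Z_k-t_k/2$ and $a_k=v_k-\frac12$. Then $y_{k+1}=y_k+ha_k+\omega_{k+1}$, where the noise $\omega_{k+1}$ is conditionally centered and bounded by $h$. When $|a_k|\le\frac14$, its conditional variance is $h^2v_k(1-v_k)\in[\frac3{16}h^2,\frac14h^2]$.

\subsection{Example 1}

\begin{proposition}
Let $m_0=\delta_0$ and $\Psi(x)=\psi(x-\frac12)$. For any admissible $\phi_0$, including the indicator function of $\{0\}$,
\[
\vPh\le\vP-\tfrac3{64}\,h\log(1/h)+Ch.
\]
\end{proposition}

\begin{proof}
A path from $0$ to $y+\frac12$ costs at least $y^2/2+\psi(y)\ge0$. The process $X_t=t/2$ has zero cost and demand $Q$. Hence $\vP=0$.

In the discrete game the agents can profit from the noise. Set $a_0=0$ and, for $1\le k\le T$,
\[
a_k=a_{k-1}+c_k\omega_k,\qquad c_k=\begin{cases}1/t_k&\text{if }k\ge33\text{ and }|a_{k-1}|\le\frac18,\\0&\text{otherwise.}\end{cases}
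\]
This martingale is bounded by $\frac14$ and is frozen once it leaves $[-\frac18,\frac18]$. It is centered, so the demand equals $Q$. We have $\E a_T^2\le\sum_{k\ge33}1/(4k^2)\le1/128$. By Chebyshev's inequality, $\Pb(c_k=1/t_k)\ge\frac12$ for $33\le k\le T$.

Since $y_T=\sum_k(1+c_k(1-t_k))\omega_k$, orthogonality of the increments gives
\begin{align*}
\E\Big(\sum_{k=0}^{T-1}ha_k^2-y_T^2\Big)&=\sum_{k=1}^T\E\Big(\big((1-t_k)c_k^2-(1+c_k(1-t_k))^2\big)\omega_k^2\Big)\\
&\le-\sum_{k=1}^T\E(c_k\omega_k^2)\le-\frac{3h}{32}\sum_{k=33}^T\frac1k.
\end{align*}
Moreover $y_T-a_T=\sum_k(1-c_kt_k)\omega_k$. Hence $\E(|y_T|-\frac14)_+^2\le\E|y_T-a_T|^2\le h/4$. We conclude with \eqref{eq:psi}.
\end{proof}

\subsection{Example 2}

\begin{proposition}
Let $\phi_0=0$ and $\Psi(x)=\frac12\psi(x-\frac12)$. Let $m_0$ be a density supported in $[-\frac1{16},\frac1{16}]$, with $I(m_0)<\infty$. Then
\[
\vPh\le\vP-\tfrac3{64}\,h+Ch^2.
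\]
\end{proposition}

\begin{proof}
A path from $x$ to $y+\frac12$ costs at least $(y-x)^2/2-y^2/4\ge-x^2/2$. For $|x|\le\frac1{16}$, the straight path with $y=2x$ attains this bound. Hence $\vP=-\E X_0^2/2$, where $X_0\in[-\frac1{16},\frac1{16}]$ has law $m_0$.

In the discrete game take $Z_0=R(X_0)$ and $a_k=X_0$. Then $y_T=2X_0+\Omega$. Given $X_0$, the variable $\Omega$ is a sum of $T+1$ independent centered variables bounded by $h$. Thus $\E\Omega^4\le Ch^2$, while $\E\Omega^2\ge3h/16$. Since $(|y_T|-\frac14)_+^2\le64\,\Omega^4$, inequality \eqref{eq:psi} bounds the cost by $\vP-\E\Omega^2/4+Ch^2$.
\end{proof}

\begin{remark}
These examples concern the value only, and they have no congestion. We do not know whether the logarithm is needed for a fixed game with a density constraint. Nor do we know whether the rates in Theorems \ref{thm:density} and \ref{thm:mult} are optimal.
\end{remark}

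\appendix

\section{Appendix}\label{app}

We prove Lemma \ref{lem:interp}. If $f=0$ there is nothing to prove. Otherwise $\mu$ and $\nu$ have densities, for which we fix finite Borel representatives. Fix $s\in(0,1)$.

\medskip
\noindent\textit{Step 1: an optimal pair.} Minimize $\E c(\Delta')$ under the constraints $\cL(Y')=\mu$, $\cL(Y'+\Delta')=\nu$ and $\E\Delta'=\E\Delta$. A minimizer exists, since minimizing sequences have bounded second moments. Let $\Gamma$ be the set of $(x,y)\in\R^d\times\R^d$ such that $(x\bmod\Z^d,\,y-x)$ lies in the support of its law. For points $(x_i,y_i)\in\Gamma$, indexed cyclically,
\begin{equation}\label{eq:cyclic}
\sum_ic(y_i-x_i)\le\sum_ic(y_{i+1}-x_i).
\end{equation}
This follows from the exchange argument of \cite{GM}. If \eqref{eq:cyclic} failed, we could take small equal masses near the pairs $(x_i,y_i)$ and reconnect them cyclically, at a lower cost. The exchange preserves the two marginals and the sum of the displacements, hence all three constraints.

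\medskip
\noindent\textit{Step 2: the intermediate point determines the pair.} For two pairs, \eqref{eq:cyclic} gives $(x-x')\cdot\bar A(y-y')\ge0$, where $\bar A$ is an average of Hessians of $c$. Let $z=(1-s)x+sy$ and $z'=(1-s)x'+sy'$. In the norm defined by $\bar A$,
\[
|z-z'|_{\bar A}^2\ge(1-s)^2|x-x'|_{\bar A}^2+s^2|y-y'|_{\bar A}^2.
\]
Hence $x=a(z)$ and $y=b(z)$ are Lipschitz functions on the closed set $\Gamma_s$ of intermediate points. We extend them to Lipschitz maps on $\R^d$ with $(1-s)a+sb=\mathrm{id}$.

\medskip
\noindent\textit{Step 3: Jacobians.} Let $z$ be a density point of $\Gamma_s$ at which $a$ is differentiable. Let $B=(1-s)\nabla a(z)$, so that $s\nabla b(z)=\mathrm{Id}-B$. Denote by $\langle\cdot,\cdot\rangle$ the scalar product defined by $\nabla^2c(b(z)-a(z))$, and set $q(e,e')=\langle Be,(\mathrm{Id}-B)e'\rangle$.

Given vectors $e_i$, there are points $z+\delta e_i+o(\delta)$ in $\Gamma_s$. Expand \eqref{eq:cyclic} at the corresponding pairs. The terms of order zero and one cancel exactly, and as $\delta\to0$ we obtain
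\[
\sum_iq(e_i,e_{i+1}-e_i)\le0.
\]
With two vectors, this gives $q(e,e)\ge0$. With polygons approximating a closed curve, run in both directions, it gives $\oint q(e,de)=0$. Thus $q$ is symmetric. It follows that $B$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues in $[0,1]$. By the inequality between the arithmetic and geometric means,
\begin{equation}\label{eq:jac}
(1-s)(\det\nabla a)^{1/d}+s(\det\nabla b)^{1/d}\le1\qquad\text{a.e.\ on }\Gamma_s.
\end{equation}

\medskip
\noindent\textit{Step 4: conclusion.} Let $\mu_s=\cL(Y'+s\Delta')$, and extend $\mu$, $\nu$ and $\mu_s$ periodically to $\R^d$. The measure $\mu_s$ is concentrated on $\Gamma_s$. Its images under $a$ and $b$ are $\mu$ and $\nu$. For a compact set $E\subset\Gamma_s$, the area formula gives
\[
\mu_s(E)\le\mu(a(E))\le\int_E\mu(a(z))\det\nabla a(z)\,dz.
\]
So $\mu_s$ has a density, and $\mu_s\le(\mu\circ a)\det\nabla a$ a.e.\ on $\Gamma_s$. In the same way $\mu_s\le(\nu\circ b)\det\nabla b$. With \eqref{eq:jac}, we get almost surely
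\[
\mu_s(Y'+s\Delta')^{-1/d}\ge(1-s)\,\mu(Y')^{-1/d}+s\,\nu(Y'+\Delta')^{-1/d}.
\]
The function $\tilde f(r)=r^df(r^{-d})$ is convex by assumption. It is nonincreasing because $f$ is convex and $f(0)=0$. Moreover $F(\rho)=\int_{\{\rho>0\}}\tilde f(\rho^{-1/d})\,\rho$ for every density $\rho$. Applying $\tilde f$ to the last inequality and taking expectations proves the lemma. \qed

\end{document}
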